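# Short Lists Suffice: Optimal Nearest Neighbor Sparsity for Submodular Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Large submodular facility location problems are often solved by computing only the nearest neighbors of each item. To choose $k$ of $n$ items, the known constant factor guarantees for this method need $\Omega(n/k)$ neighbors per item. We show that if the lists may have different lengths, $O(\log(en/k))$ neighbors per item on average give any fixed fraction of the optimum. We prove matching lower bounds, including the dependence on the approximation ratio, both for ratios near one and for small ratios. The method extends to any matroid constraint. There the total number of neighbors is governed by the density of the matroid times the logarithm of its number of bases, and this is optimal for each matroid with sufficiently many disjoint bases.

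## 1 Introduction

Many summarization and clustering tasks ask for a few items that represent a large collection. The submodular facility location (SFL) objective scores a summary by letting every item collect the benefit of its best representative. The greedy algorithm finds a $(1-1/e)$-approximation [1], and any better constant is NP-hard [2]. On large inputs the obstacle is the $n\times n$ matrix of benefits, so Wei, Iyer, and Bilmes [3] proposed computing only the $t$ largest entries of each row.

Lindgren, Wu, and Dimakis [4] proved that, when $k$ items are chosen, $t=O(\frac nk\log\frac nk)$ preserves half of the optimum for every nonnegative matrix. They later obtained the factor $1-\epsilon$ with $t=O(\frac n{\epsilon k}\log\frac n{\epsilon k})$, and showed that $t=\Omega(\frac n{\epsilon k})$ is necessary for large $k$ [5]. An argument of Bateni, Esfandiari, and Mirrokni [6], stated for maximum coverage, lowers the upper bound to $\frac n{\epsilon k}\ln\frac1\epsilon$. Lists of a common length therefore cost on the order of $n^2/k$ benefits.

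In this paper we remove the factor $n/k$ by giving the lists random lengths and reweighting their entries. We also show that no algorithm reading neighbor lists can do better. Write $\kappa=2\min\{k,1/\epsilon\}$. In the ranges specified in Section 4, the optimal average list length is

$$\Theta\!\left(\frac{\log(n/k)\,\log\kappa}{\epsilon^2}\right)\ \text{ for ratio }1-\epsilon,\qquad \Theta\!\left(\frac{\alpha\log(n/k)}{\log(1/\alpha)}\right)\ \text{ for ratio }\alpha\le\tfrac12 .$$

In particular, the factor $1/2$ of [4] takes $\Theta(\log(n/k))$ neighbors per row. Both upper bounds extend to arbitrary matroids, and the second is then tight for each individual matroid with enough disjoint bases.

The closest results concern coverage and influence. For $0/1$ matrices, Bateni et al. [6] and McGregor and Vu [7] obtain ratio $1-\epsilon$ from sketches of size $\tilde O(n/\epsilon^3)$ and $\tilde O(n\epsilon^{-2}\min\{k,1/\epsilon\})$, built in a pass over the whole input. Cohen [8] approximates greedy in near-linear time using neighbor lists and a second oracle that finds the rows a given column would improve. Recently, Seddighin [9] and Zhang [10] used capped graph searches to obtain ratio $1-1/e-\epsilon$ for influence maximization in near-linear time.

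We borrow the degree cap from [6], sampling under a work budget from Borgs et al. [11], and the standard device of random truncation with inverse probability weights [12]. Our lower bounds start from the familiar idea of planting one good column in each of $k$ blocks, used for example by Kehne [14].

## 2 Problem Formulation and Background

**Submodular Facility Location (SFL) Problem.** The input is a benefit matrix $C\in\mathbb R_{\ge0}^{I\times V}$ and a matroid $\mathcal M$ on $V$. The goal is an independent set $A$ maximizing

$$F(A)=\sum_{i\in I}\max_{j\in A}C_{ij},\qquad F(\emptyset)=0 .$$

We write OPT for the maximum. As in [4], we take $|I|=|V|=n$. The matroid has rank $k$ and no loops. Its relevant parameters are

$$\chi=\max_{\emptyset\ne S\subseteq V}\frac{|S|}{\operatorname{rk}S},\qquad H=\ln(\text{number of bases}),\qquad h=\frac{\chi H}{n}.$$

We call $|S|/\operatorname{rk}S$ the density of $S$. Always $n/k\le\chi\le n$. For the cardinality constraint $|A|\le k$, we have $\chi=n/k$ and $\ln(n/k)\le h\le\ln(en/k)$.

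**Neighbor queries.** Row $i$ lists the columns in order of benefit, $c_{i1}\ge\dots\ge c_{in}$, where the order of ties is part of the instance. A query to a row returns its next column and benefit. This is the sorted access model of [15]. An algorithm has *average sparsity* $\bar t$ if it makes at most $\bar tn$ queries and has no other access to $C$. It has *ratio* $\alpha$ if its output satisfies $\mathbb E F(A)\ge\alpha\,\mathrm{OPT}$ on every instance.

**Layers.** Let $F_T\le F$ be the objective that keeps only the first $T$ entries of each row. For $r\le T$, the *layer* $\sigma=(i,r)$ consists of the first $r$ columns of row $i$, and $|\sigma|=r$. Its mass is $d_\sigma=c_{ir}-c_{i,r+1}$ if $r<T$, and $d_\sigma=c_{iT}$ if $r=T$. A set *hits* a layer if it contains one of its columns, and *misses* it otherwise. By telescoping,

$$F_T(A)=\sum_{\sigma\text{ hit by }A}d_\sigma .$$

We use three standard facts about matroids.

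- **(M1)** The convex hull of the independent sets is $\{x\ge0: x(S)\le\operatorname{rk}S\text{ for all }S\}$ [16]. In particular, it contains $\mathbf 1/\chi$.
- **(M2)** For bases $A,J$ there is a bijection $\pi:J\setminus A\to A\setminus J$ such that every $A-\pi(j)+j$ is a base [16].
- **(M3)** For each $x$ in the polytope there is a random independent set $R(x)$ with $\Pr[R(x)\cap S=\emptyset]\le\prod_{j\in S}(1-x_j)$ for all $S$ [17].

## 3 Using Neighbor Lists of Random Length

### 3.1 Algorithm and Approximation Guarantee

Algorithm 1 samples layers in proportion to their mass. Long layers are expensive to read, so it abandons them at random and gives extra weight to those it finishes.

```
Algorithm 1  RandomLengthSparsify
Input: depth T, weights 1 = w_1 ≤ ... ≤ w_T, budget B
query the first neighbor of every row
Z ← Σ_i c_{i1}                          ▷ if Z = 0, every set is optimal
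M ← 0, and X_σ ← 0 for all layers σ (stored sparsely)
while fewer than B steps have been taken:
    M ← M + 1                           ▷ start a probe
    draw row i with probability c_{i1}/Z
    draw y uniformly from (0, c_{i1}] and u uniformly from (0, 1]
    for r = 1, 2, ... as long as u ≤ 1/w_r:      ▷ one step each
        if r = T or c_{i,r+1} < y:               ▷ at most one query
            X_{(i,r)} ← X_{(i,r)} + 1 and end the probe
return the masses d̃_σ = (Z/M) · w_{|σ|} · X_σ
```

The sparsified matrix $\tilde C$ gives the $r$-th neighbor of row $i$ the benefit $\sum_{s\ge r}\tilde d_{(i,s)}$. It is supported on queried entries, and its objective is $\tilde F(A)=\sum_{\sigma\text{ hit by }A}\tilde d_\sigma$. The algorithm makes at most $n+B+T$ queries.

For accuracy $\epsilon$ and failure probability $\delta$, set

$$\eta=\frac\epsilon7,\qquad T=\min\Big\{n,\Big\lceil\frac\chi\eta\ln\frac1\eta\Big\rceil\Big\},\qquad w_r=\Big\lfloor\min\Big\{\max\Big\{1,\frac r\chi\Big\},\frac1{2\eta}\Big\}\Big\rfloor,$$

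$$\Lambda=1+\frac1\chi\sum_{r\le T}\frac1{w_r},\qquad K=H+\frac n\chi\ln\frac4\delta,\qquad B=\frac{3\chi\Lambda K}{\eta^2}.$$

**Theorem 1.** *Let $0<\epsilon,\delta\le1/2$. For every nonnegative benefit matrix and every matroid, Algorithm 1 with these parameters has average sparsity*

$$O\!\left(\frac{(h+\log(1/\delta))\log\kappa}{\epsilon^2}\right).$$

*With probability at least $1-\delta$, every optimal base $\tilde O$ of the sparsified problem satisfies $F(\tilde O)\ge(1-\epsilon)\mathrm{OPT}$.*

For a cardinality constraint and fixed $\epsilon,\delta$, this is $O(\log(en/k))$ neighbors per row. For example, at $k=\sqrt n$ we compute $O(n\log n)$ benefits, while [4] computes $\Theta(n^{3/2}\log n)$.

Abandoning long layers increases the variance, but the sets we care about miss little mass in long layers. Call a base $A$ *stable* for a function $f$ if

$$\sum_{j\in V}\big(f(A+j)-f(A)\big)\le\chi f(A).$$

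For $f=F_T$ this says

$$\sum_{\sigma\text{ missed by }A}d_\sigma|\sigma|\le\chi F_T(A),\tag{1}$$

and likewise for $\tilde F$ with the masses $\tilde d_\sigma$. The exchange argument of Fisher, Nemhauser, and Wolsey [13] gives the lemma we need.

**Lemma 2.** *If $f$ is monotone and submodular with $f(\emptyset)=0$, then every optimal base and every greedy base is stable for $f$.*

We prove Theorem 1 in a stronger form. On the same event, every stable base that is a $\rho$-approximation for $\tilde F$ is a $(\rho-\epsilon)$-approximation for $F$.

Even shorter lists suffice for smaller ratios.

**Theorem 3.** *For every matroid and $0<\alpha\le1/2$, there is an algorithm with ratio $\alpha$ and average sparsity $O(1+\alpha h/\log(1/\alpha))$.*

For a cardinality constraint and large $n/k$, a constant number of neighbors per row thus gives ratio $\Omega(\log\log(n/k)/\log(n/k))$. At this sparsity, Corollary 3 of [4] gives $\Theta(k/n)$.

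### 3.2 Runtime

Consider a cardinality constraint and count each query as one operation. Rows can be sampled in constant time with an alias table, so Algorithm 1 takes time $O(n+B)$.

The recorded layers have total length at most $B+T$. After dropping the common factor $Z/M$, all marginal gains are integers bounded by $B+T$, because $w_r\le r$. Greedy can keep the columns in buckets indexed by gain and process each layer once, when it is first hit. For constant $\delta$ we obtain a $(1-1/e-\epsilon)$-approximation in time $O(n\epsilon^{-2}\log(en/k)\log\kappa)$.

## 4 Lower Bounds

The following bounds apply to all adaptive randomized algorithms in the neighbor query model, with unlimited computation. They do not cover algorithms with other access to the matrix, such as feature vectors.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $0<\alpha\le1/2$, and let $\mathcal M$ be any matroid with at least $\exp(c\ln^2(1/\alpha))$ disjoint bases. Every algorithm with ratio $\alpha$ for $\mathcal M$ has average sparsity $\Omega(\alpha h/\log(1/\alpha))$.*

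This matches Theorem 3 whenever $\alpha h/\log(1/\alpha)\ge1$. For a cardinality constraint with large $n/k$, the hypothesis holds throughout that range. The second bound shows that every factor in Theorem 1 is needed, including $\log\kappa$.

**Theorem 5.** *There is an absolute constant $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $n/k\ge\epsilon^{-3}$, every algorithm with ratio $1-\epsilon$ for the constraint $|A|\le k$ has average sparsity $\Omega(\epsilon^{-2}\log(n/k)\log\kappa)$.*

Theorem 1, with accuracy and failure probability both $\epsilon/2$, attains this bound. We have not optimized any constants.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 2.** Write $f(j\mid S)=f(S+j)-f(S)$. By (M1) and monotonicity, it suffices to show $\sum_{j\in J}f(j\mid A)\le f(A)$ for every base $J$.

List $A$ as $a_1,\dots,a_k$, in greedy order if $A$ is greedy, and let $A_s=\{a_1,\dots,a_s\}$. Take $j\in J\setminus A$, with $\pi(j)=a_s$ in (M2). If $A$ is optimal, then

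$$f(j\mid A)\le f(j\mid A-a_s)\le f(a_s\mid A-a_s)\le f(a_s\mid A_{s-1}).$$

If $A$ is greedy, then $j$ was available at step $s$, so $f(j\mid A)\le f(j\mid A_{s-1})\le f(a_s\mid A_{s-1})$. In both cases the right sides sum to at most $f(A)$. ∎

The next lemma adapts [6, Lemma 2.4] to benefits and matroids.

**Lemma 6.** *For $0<\eta<1$, some independent set $A$ has $F_T(A)\ge\min\{1-\eta,\,1-e^{-\eta T/\chi}\}\,\mathrm{OPT}$.*

*Proof.* Let $S$ be optimal for $F$. A row whose first $T$ columns avoid $S$ receives at most $c_{iT}$ from $S$. So OPT is at most the total mass of the layers that are hit by $S$ or have length $T$. Let $x=(1-\eta)\mathbf 1_S+\eta\mathbf 1/\chi$. The set $R(x)$ hits a layer of the first kind with probability at least $1-\eta$, and one of the second kind with probability at least $1-e^{-\eta T/\chi}$. ∎

Write $w_\sigma=w_{|\sigma|}$, and extend the probes to an infinite i.i.d. sequence. The pair $(i,y)$ selects layer $\sigma$ with probability $d_\sigma/Z$. A probe therefore records $\sigma$ with probability $d_\sigma/(Zw_\sigma)$, and its expected number of steps is

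$$\frac1Z\sum_\sigma d_\sigma\sum_{r\le|\sigma|}\frac1{w_r}.\tag{2}$$

**Lemma 7.** *For any real function $\phi$ on layers and any $a>0$, with probability at least $1-e^{-a}$,*

$$\sum_\sigma X_\sigma\phi(\sigma)\le\frac MZ\sum_\sigma\frac{d_\sigma}{w_\sigma}\big(e^{\phi(\sigma)}-1\big)+a .$$

*Proof.* Let $\xi_l$ be the value of $\phi$ on the layer recorded by probe $l$, or zero if there is none. Let $\psi=Z^{-1}\sum_\sigma d_\sigma(e^{\phi(\sigma)}-1)/w_\sigma$. Then $\mathbb Ee^{\xi_l}=1+\psi\le e^\psi$, so $\exp(\xi_1+\dots+\xi_l-l\psi)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-a}$ it is at most $e^a$ for all $l$, including $l=M$. ∎

**Sparsity.** Since $n\le\chi k$ and $\lfloor a\rfloor\ge a/2$ for $a\ge1$,

$$\sum_{r\le T}\frac1{w_r}\le\chi+\sum_{\chi<r\le\chi\min\{k,1/\eta\}}\frac{2\chi}r+4\eta T .$$

The last term is $O(\chi\min\{\eta k,\ln(1/\eta)\})$. Hence $\Lambda=O(\log\kappa)$. The sparsity bound follows from $B/n=3\Lambda(h+\ln(4/\delta))/\eta^2$.

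**Number of probes.** Let $O$ be an optimal base for $F_T$, and let $G=F_T(O)>0$. Then $G\ge(1-\eta)\mathrm{OPT}$, by Lemma 6 if $T<n$ and trivially otherwise.

In the sum in (2), the layers hit by $O$ contribute at most $\chi(\Lambda-1)G$. By (1), the others contribute at most $\chi G$. Let $M_0=ZK/(\eta^2G)$. The first $\lfloor M_0\rfloor$ probes thus take at most $B/3$ steps in expectation, and each takes at most $n$. The Chernoff bound gives

$$\Pr[M<M_0]\le e^{(e-1)B/(3n)-B/n}\le e^{-B/(3n)}\le\delta/4 .$$

Outside this event, $ZK/(\eta M)\le\eta G$.

**Two deviation bounds.** For a function $s$ on layers, put $\mu(s)=\sum_\sigma d_\sigma s(\sigma)$ and $\tilde\mu(s)=\sum_\sigma\tilde d_\sigma s(\sigma)$. Suppose $|s|\le1$ and $0<\theta\le\eta$, so that $|\theta ws|\le1/2$.

Apply Lemma 7 to $\phi=\ln(1+\theta ws)$ and to $\phi=-\theta ws$. For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$ and $e^x\le1+x+x^2$. So each of the following holds with probability at least $1-e^{-a}$:

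$$\tilde\mu(s)\le\mu(s)+\theta\,\tilde\mu(ws^2)+\frac{Za}{\theta M},\tag{3}$$

$$\mu(s)\le\tilde\mu(s)+\theta\,\mu(ws^2)+\frac{Za}{\theta M}.\tag{4}$$

**Centering the long layers.** Call $\sigma$ *long* if $|\sigma|>\chi$, and let $b$ be the indicator of long layers. Define

$$s_A(\sigma)=\mathbf 1[A\text{ hits }\sigma]-b(\sigma),\qquad D=\tilde\mu(b)-\mu(b).$$

The function $s_A$ is nonzero only on short layers that are hit, where $w_\sigma=1$, and on long layers that are missed, where $w_\sigma\le|\sigma|/\chi$. Therefore $\tilde\mu(ws_A^2)\le2\tilde F(A)$ whenever $A$ is stable for $\tilde F$. In the same way, (1) gives $\mu(ws_O^2)\le2G$ and $\mu(b)\le2G$.

We now use (3) and (4) three times. Each use fails with probability at most $\delta/4$.

1. Apply (3) to $s_A$ for all $e^H$ bases, with $\theta=\eta$ and $a=K$. Every base stable for $\tilde F$ then satisfies $(1-2\eta)\tilde F(A)\le F_T(A)+D+\eta G$.
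2. Apply (4) to $s_O$ with the same parameters. This gives $\tilde F(O)\ge(1-3\eta)G+D$.
3. Apply (4) to $-b$ with $\theta=\eta\chi/n$ and $a=K\chi/n$. Since $w_\sigma\le n/\chi$, this gives $D\le\eta\mu(b)+\eta G\le3\eta G$.

Let $A$ be a stable $\rho$-approximation for $\tilde F$, and put $\rho'=(1-2\eta)\rho\le1$. Since $\tilde F(A)\ge\rho\tilde F(O)$,

$$F(A)\ge F_T(A)\ge\rho'(1-3\eta)G-(1-\rho')D-\eta G\ge(\rho'-4\eta)G\ge(\rho-6\eta)G .$$

Together with $F(A)\ge0$ and $G\ge(1-\eta)\mathrm{OPT}$, this gives $F(A)\ge(\rho-\epsilon)\mathrm{OPT}$. By Lemma 2 we may take $A=\tilde O$ and $\rho=1$. ∎

## Appendix B: Proof of Theorem 3

For $\beta\le1/e$ and $\lambda=\ln(1/\beta)$, we achieve ratio $\beta/72$ with $O(n+\beta\chi H/\lambda)$ queries. Taking $\beta=72\alpha$ proves the theorem for $\alpha\le72^{-2}$. For larger $\alpha$, use Theorem 1 with $\epsilon=\delta=1/4$.

Run Algorithm 1 with $T=\lceil\chi\rceil$, all $w_r=1$, and $B=4\beta\chi\nu$, where $\nu=20+4(H+2)/\lambda$. This meets the query bound. Toss a fair coin to output either an optimal base $A$ for $\tilde F$ or the random set $R(\mathbf 1/\chi)$.

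Let $O$ be an optimal base for $F_T$ and $G=F_T(O)$. Lemma 6 with $\eta=1/2$ gives $G\ge\mathrm{OPT}/3$. Put $U=\sum_\sigma d_\sigma|\sigma|$.

Suppose first that $U\ge\beta\chi G$. Since $|\sigma|\le2\chi$, fact (M3) gives

$$\mathbb EF_T(R(\mathbf 1/\chi))\ge\sum_\sigma d_\sigma(1-e^{-|\sigma|/\chi})\ge\frac U{3\chi}\ge\frac{\beta G}3 .$$

Suppose instead that $U<\beta\chi G$. By (2) and Markov's inequality, $\nu'=MG/Z$ is at least $\nu$ with probability at least $3/4$. Let $X(S)$ count the recorded layers hit by $S$, with multiplicity. Apply Lemma 7 to $\phi=-\mathbf 1[O\text{ hits }\sigma]$ with $a=2$, and to $\phi=\lambda\mathbf 1[S\text{ hits }\sigma]$ with $a=H+2$ for every base $S$. With overall probability at least $3/4-2e^{-2}>1/3$,

$$X(O)\ge(1-1/e)\nu'-2\ge\frac{\nu'}2,\qquad \lambda X(A)\le\frac{\nu'F_T(A)}{\beta G}+\frac{\lambda\nu'}4 .$$

Since $X(A)\ge X(O)$ and $\lambda\ge1$, these give $F_T(A)\ge\beta G/4$.

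In either case the output has expected value at least $\beta G/24\ge\beta\,\mathrm{OPT}/72$. ∎

## Appendix C: Proof of Theorem 4

Every row will begin with decoy columns from the densest part of the matroid. An independent set can contain few decoys, but the algorithm must read past them. Let $1/p=\lceil30/\alpha\rceil$. Choose $c$ so that the hypothesis gives at least $3\exp(3\ln^2(1/p))$ disjoint bases.

**Decomposition.** We use the principal partition $V=E_1\cup\dots\cup E_J$ [18]. Here $E_\ell$ is an inclusion-maximal set of maximum density in the contraction $\mathcal M/(E_1\cup\dots\cup E_{\ell-1})$. Let $\mathcal M_\ell$ be that contraction restricted to $E_\ell$, with rank $k_\ell$ and density $\chi_\ell$.

By maximality the contractions have no loops, and $\chi=\chi_1>\dots>\chi_J$. Every base has at least $k_J$ elements in $E_J$, so $\chi_J$ is at least the number of disjoint bases. An independent set $A$ has at most $k_1+\dots+k_\ell$ elements in $E_1\cup\dots\cup E_\ell$. Summation by parts gives

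$$\sum_\ell a_\ell|A\cap E_\ell|\le\sum_\ell a_\ell k_\ell\qquad\text{whenever }a_1\ge\dots\ge a_J\ge0.\tag{5}$$

In $E_\ell$, choose $k_\ell$ disjoint *blocks* of size $\lfloor\chi_\ell/2\rfloor\ge\chi_\ell/3$. Write $g_b$ for the size of block $b$, and let $H'=\sum_b\ln g_b$. We have $\ln g_b\ge3\ln^2(1/p)$. Hence $g_b\ge p^{-4}$ and $H'\le\sum_bpg_b\le pn$.

We claim that $H\le2H'$. Put $x_j=1/\chi_\ell$ for $j\in E_\ell$. By (5), every base $A$ has $\prod_{j\in A}x_j\ge\exp(-\sum_\ell k_\ell\ln\chi_\ell)$. These products sum to at most $\prod_j(1+x_j)\le e^k$. So $H\le\sum_\ell k_\ell\ln(e\chi_\ell)\le2H'$.

**Instance.** From the unused columns of $E_1$, form $k_1/p$ disjoint bundles of $q=\lfloor p\chi/2\rfloor\ge p\chi/3$ decoys. Assign the rows to bundles in a fixed way, with at most $2pn/k_1$ rows per bundle. In each block $b$, independently plant a uniformly random column $s_b$.

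Each row independently picks block $b$ with probability $\pi_b=(\ln g_b)/H'$. It has benefit one on its bundle, on $s_b$, and independently with probability $p$ on each other column of $b$. All other benefits are zero. The bundle is listed first, and remaining ties are ordered by index.

**The optimum.** Let $S$ be the planted columns in $E_\ell$, and take ranks and spans in $\mathcal M_\ell$. Since $s_b$ is independent of the other planted columns,

$$\Pr[s_b\in\operatorname{span}(S-s_b)]\le\mathbb E|b\cap\operatorname{span}S|/g_b .$$

As $|\operatorname{span}S|\le\chi_\ell\operatorname{rk}S$, these probabilities sum to at most $3\,\mathbb E\operatorname{rk}S$. The columns with $s_b\notin\operatorname{span}(S-s_b)$ form an independent set. Thus $\mathbb E\operatorname{rk}S\ge k_\ell-3\,\mathbb E\operatorname{rk}S$, that is, $\mathbb E\operatorname{rk}S\ge k_\ell/4$.

A union of independent sets, one from each $\mathcal M_\ell$, is independent in $\mathcal M$. Since $\pi_b$ is constant within each $E_\ell$, we get $\mathbb E\,\mathrm{OPT}\ge n/4$.

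**The algorithm.** Suppose it makes at most $qN$ queries, where $N=H'/(12\ln(1/p))$. Then it *opens* at most $N\le pn$ rows, meaning that it reads past their bundles. Draw a pool of $\lfloor N\rfloor$ row contents (a block and a subset of it), i.i.d. given the planted columns, and assign them to rows in order of opening. This does not change the distribution, and the output $A$ depends only on the pool and the algorithm's coins.

The at most $k_1$ decoys in $A$ serve at most $2pn$ rows. By (5), $\sum_b\pi_b|A\cap b|\le1$. So an unopened row is served by a nonplanted block column with probability at most $p$. Counting every opened row as served,

$$\mathbb EF(A)\le4pn+n\sum_b\pi_b\Pr[s_b\in A].$$

Let $N_b$ count the pool samples from block $b$, and put $\theta_b=\ln g_b/(2\ln(1/p))$. We bound the last sum in three cases.

1. The blocks with $|A\cap b|>1/p$ have total $\pi$-weight at most $p$.
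2. Since $\mathbb EN_b\le\theta_b/6$, the Chernoff bound gives $\Pr[N_b\ge\theta_b]\le2^{-\theta_b}\le p$.
3. Otherwise $|A\cap b|\le1/p$ and $N_b<\theta_b$. Compare with the law $\mathbb P_0$ in which block $b$ has no planted column. Given $s_b=j$, the likelihood ratio of the pool is at most $p^{-N_b}\le\sqrt{g_b}$. So this case occurs together with $s_b\in A$ with probability at most
$$\frac1{g_b}\sum_{j\in b}\sqrt{g_b}\;\mathbb P_0\big[j\in A,\ |A\cap b|\le1/p\big]\le\frac1{p\sqrt{g_b}}\le p .$$

Thus $\mathbb EF(A)\le7pn<\alpha\,\mathbb E\,\mathrm{OPT}$. Ratio $\alpha$ therefore requires more than $qN=\Omega(\alpha\chi H/\log(1/\alpha))$ queries. ∎

## Appendix D: Proof of Theorem 5

Here the evidence for each planted column lies at one of $\Theta(\log\kappa)$ depths, and each depth must be paid for separately. Throughout, $\epsilon_0$ is sufficiently small.

**Columns.** Let $P=2^{L-1}$ be the largest power of two not exceeding $\min\{k,\epsilon^{-1/2}\}$. Put $q=\lfloor n/(3k)\rfloor$ and $g=\lfloor q/L\rfloor$. Then $L=\Theta(\log\kappa)$ and $\ln g=\Theta(\log(n/k))$.

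Create $k$ blocks, each made of groups $0,\dots,L-1$ of $g$ columns. Divide the blocks into $\lceil k/P\rceil$ clusters of at most $P$ blocks. Give each cluster $P$ cyclically ordered bundles of $q$ decoy columns. This uses at most $3kq\le n$ columns. Independently plant one uniformly random column in each block.

**Rows.** Each block has an *anchor row*, with benefit $3+2^{-\ell-3}$ on its group $\ell$ and zero outside the block. It also has $q$ independent *test rows*. A test row picks a uniformly random starting bundle in its cluster. Independently, it picks level $\ell\in\{0,\dots,L-1\}$ with probability $2^{-\ell-2}$, and level $\infty$ with the remaining probability, which exceeds $1/2$.

- At level $\infty$, every column of $V$ has benefit $1/q$. The $P$ bundles are listed first, in cyclic order from the starting bundle.
- At level $\ell$, the first $2^\ell$ bundles in that order have benefit $1/q$ and are listed first. Benefit $1/q$ also goes to the block's columns outside group $\ell$, and to a random subset of group $\ell$. The subset contains each column independently, with probability $1/2+\delta_\ell$ if it is planted and $1/2$ otherwise. Here $\delta_\ell=64\epsilon2^\ell\le1/2$.

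All other entries, including all remaining rows, are zero. Remaining ties are ordered by index. Consider an algorithm with ratio $1-\epsilon$ that makes at most $Q$ queries.

**Step 1: the algorithm finds many planted columns.** For a column $j$ in group $\ell$, let $u_j$ be the fraction of its block's test rows that are zero at $j$. Given the planted columns,

$$\mathbb Eu_j=2^{-\ell-3}-16\epsilon\,\mathbf 1[j\text{ planted}].$$

Column $j$ alone earns $4+2^{-\ell-3}-u_j$ from its block. Hence $\mathbb E\,\mathrm{OPT}\ge(4+16\epsilon)k$.

For a bundle $v$ of the cluster, let $u_{jv}$ be the fraction of these rows that are zero at $j$ and nonzero on $v$. Its mean is at most $2^{-\ell-3}\cdot2^\ell/P=1/(8P)$. Call a block *typical* if all its $u_j$ and $u_{jv}$ are within $\epsilon$ of their means. In a typical block, $u_j\le1/4$ and $u_{jv}\le1/P$. By Hoeffding's inequality and $q\ge\epsilon^{-3}/4$, a block is atypical with probability at most $2q(P+1)e^{-2\epsilon^2q}\le\epsilon$.

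In each block that the output $A$ meets, call the first column of $A$ its *representative*. Let $x$ count the blocks not met, $y$ the planted representatives, and $z$ the atypical blocks. A block not met earns at most 1, and any block earns at most 5. In a typical block the representative earns at most $4+\epsilon$, plus $16\epsilon$ if it is planted.

At most $x$ columns of $A$ are not representatives. Given the representatives, each adds at most 1 in total to the typical blocks that are met. Indeed, the level-$\infty$ rows of these blocks are already served. A block column adds at most $1/8+1/4$, and only in its own block. A decoy adds at most $1/P$ in each of at most $P$ blocks. By submodularity,

$$F(A)\le(4+\epsilon)(k-x)+16\epsilon y+z+2x\le(4+\epsilon)k+16\epsilon y+z .$$

On the other hand, $\mathbb EF(A)\ge(1-\epsilon)(4+16\epsilon)k\ge(4+11\epsilon)k$, and $\mathbb Ez\le\epsilon k$. Therefore $\mathbb Ey\ge k/2$.

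**Step 2: exploring a group is expensive.** A test row of finite level $\ell$ is *opened* when the algorithm requests its entry number $2^\ell q+1$. Let $t_i$ be the number of queries to test row $i$.

Fix all randomness except this row's level and subset. All outcomes with level at least $\ell$ share their first $2^\ell q$ entries, so they agree on whether $t_i\ge2^\ell q$. Among these outcomes, level $\ell$ has conditional probability at most $2^{-\ell-1}$. Thus

$$\sum_\ell4^\ell\Pr[i\text{ has level }\ell\text{ and is opened}]\le\frac12\sum_\ell2^\ell\Pr[t_i\ge2^\ell q]\le\frac{\mathbb Et_i}q .$$

Call group $\ell$ of a block *explored* once more than $N_\ell=\ln g/(8\delta_\ell^2)$ of the block's level-$\ell$ rows are opened. Note that $4^\ell N_\ell=\ln g/(2^{15}\epsilon^2)$ for every $\ell$. Summing over rows, the total number $W$ of explored groups satisfies

$$\frac{\ln g}{2^{15}\epsilon^2}\,\mathbb EW\le\frac Qq.\tag{6}$$

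**Step 3: many groups must be explored.** Fix a block. For each $\ell$, draw a sequence of its level-$\ell$ subsets in advance and assign them to rows in order of opening. This preserves the joint law of the planted columns, the levels, and the execution. Let $\mathbb P_j$ be the law when column $j$ is planted in this block, and $\mathbb P_0$ the law when none is.

Let $\mathcal F_\ell$ be generated by the algorithm's coins, the other blocks, all levels and starting bundles, this block's other sequences, and the first $\lfloor N_\ell\rfloor$ terms of sequence $\ell$. For $j$ in group $\ell$, the likelihood ratio $Y_j=d\mathbb P_j/d\mathbb P_0$ on $\mathcal F_\ell$ is a product of $\lfloor N_\ell\rfloor$ factors $1\pm2\delta_\ell$. Under $\mathbb P_0$ these $g$ ratios are independent, with mean one and

$$\mathbb E_0Y_j^2\le(1+4\delta_\ell^2)^{N_\ell}\le\sqrt g .$$

If the block's representative is planted, one of three cases occurs.

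1. *The planted group is never explored.* For $j$ in group $\ell$, let $S_j$ be the event that $j$ is the representative and group $\ell$ is unexplored. Then $S_j\in\mathcal F_\ell$, and these $Lg$ events are disjoint. By Cauchy–Schwarz, this case has probability
$$\frac1{Lg}\sum_j\mathbb P_j(S_j)\le\frac{g^{1/4}}{Lg}\sum_j\sqrt{\mathbb P_0(S_j)}\le g^{-1/4}.$$

2. *The planted group is among the first $\lfloor L/10\rfloor$ groups of the block to be explored.* Let $U_\ell$ be the event that group $\ell$ is among them. It lies in $\mathcal F_\ell$, because a row is opened before its subset is seen. The average of $Y_j$ over group $\ell$ has variance at most $g^{-1/2}$. So the average of $\mathbb P_j(U_\ell)$ over that group is at most $\mathbb P_0(U_\ell)+g^{-1/4}$. Since $\sum_\ell\mathbb P_0(U_\ell)\le L/10$, this case has probability at most $1/10+g^{-1/4}$.

3. *More than $L/10$ groups of the block are explored.* This holds for at most $10W/L$ blocks.

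Summing over blocks and using Step 1,

$$\frac k2\le\mathbb Ey\le\Big(\frac1{10}+2g^{-1/4}\Big)k+\frac{10\,\mathbb EW}L .$$

For small $\epsilon_0$ we have $2g^{-1/4}\le1/5$, so $\mathbb EW\ge kL/50$. By (6),

$$Q=\Omega(kqL\,\epsilon^{-2}\ln g)=\Omega(n\,\epsilon^{-2}\log(n/k)\log\kappa).\qquad∎$$
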